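# Decoupling Positional and Symbolic Attention at Polylogarithmic Scale Costs log log n Layers, or One Mixed Head

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head is *positional* when its logits ignore the content of the keys, and *symbolic* when they ignore where the keys are. Urrutia et al. (2025) conjectured that every head can be decomposed into heads of these two pure kinds. We determine the depth that such a decomposition costs in decoder-only transformers with Rotary Positional Encoding (RoPE) and a beginning-of-sequence token.

Let $n$ be the context length, and let $S$, between $\log_2 n$ and $n$, bound the dimensions, head counts, magnitudes and Lipschitz constants of a model. Every RoPE transformer can be simulated exactly by pure heads, with freely chosen angles and Lipschitz activations, using $\log_2\log_S n+O(1)$ extra layers and a polynomial increase in $S$. This is optimal up to the additive constant, already for one head with one frequency. The lower bound allows any relative positional encoding, any dimension, and additional sliding-window heads of width $S$. For polylogarithmic $S$, the cost is $(1-o(1))\log_2\log n$ layers. Keeping a single mixed head, the same for all models, reduces it to two layers.

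We also show that, on inputs made of a few runs of repeated tokens, shallow pure transformers of small scale can only compare distances with a short list of thresholds. At polylogarithmic scale, copying therefore takes $\Theta(\log\log n)$ pure layers, whereas four layers suffice with one mixed head. Finally, we determine the cost, up to constants, when heads need only be approximately pure.

## 1 Introduction

> "I say two, because the state of my own knowledge does not pass beyond that point."
>
> — Robert Louis Stevenson, *The Strange Case of Dr. Jekyll and Mr. Hyde*

A head with RoPE (Su et al., 2024) can select a token by where it is, by what it is, or by both at once. Trained heads often specialize. Barbero et al. (2024a) linked high frequencies to positional patterns and low frequencies to semantic ones. Urrutia et al. (2025) defined positional and symbolic behavior precisely, and proved that the two coexist only under uniform attention. Urrutia et al. (2026) then found that success on multi-hop tasks coincides with the emergence of pure heads. Hybrid architectures impose a similar division of labor by design (Yang et al., 2025; Shi et al., 2026).

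Urrutia et al. (2025) end with an informal conjecture: the action of any head can be decomposed into simpler heads that are purely positional or purely symbolic. Their impossibility results concern one head in one layer, so they leave this open.

With unrestricted weights there is a cheap answer. A model with no positional encoding (NoPE) can read the position $i$ from an attention weight $1/i$ and then treat it as content (Kazemnejad et al., 2023). However, this requires resolving differences of order $1/n^2$, even when the original head has weights of order $\log n$. We ask instead for a decomposition whose sizes and Lipschitz constants are polynomial in those of the original model. This raises three questions:

- Does such a decomposition always exist, and how many layers does it need?
- What can a deep model compute if none of its heads mixes the two behaviors?
- How much mixing is enough to recover the full power of RoPE?

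**Contributions.** We work with causal transformers on at most $n$ tokens, the first being a special token BOS. Positions enter only through relative distances in the logits. The parameter $S$ is as in the abstract, and $D=\log_2\log_S n$.

1. **The decomposition exists.** Every RoPE transformer of size $S$ has an exact pure equivalent of size $S^{O(1)}$ with $\lceil D\rceil+2$ extra layers, when angles and Lipschitz activations can be chosen freely. If one mixed head is allowed, two extra layers suffice (Theorem 1).

2. **Its depth is optimal.** A pure layer can at most square the total variation of the hidden states, up to a factor $S^7$ (Theorem 2). Hence a task solved by one two-dimensional RoPE head needs more than $D-4$ pure layers (Theorem 3). At any fixed depth, pure models need $S=n^{\Omega(1)}$ where that head needs $O(\log n)$.

3. **Pure models see distances through thresholds.** On inputs with $r$ runs, a pure model of depth $\ell$ depends, up to error $1/S$, only on how the distances between run boundaries compare with $S^{(11r)^{2\ell}}$ fixed integers (Theorem 4). For polylogarithmic $S$, the pure depth of copying is $\Theta(\log\log n)$ (Theorem 5).

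4. **Approximate purity interpolates.** If logits may violate purity by $\delta$, the cost is $\min\{D,\log_S(1/\delta)\}$ layers, up to multiplicative and additive constants (Theorem 6).

The lower bounds are worst-case statements, proved on inputs with long runs. They treat BOS as a key like any other.

### 1.1 Related Work

**Recovering positions.** The reduction from RoPE to NoPE once positions are known follows the idea of Kazemnejad et al. (2023). Brösamle and Eckstein (2026) extract binary positions with RoPE and hard attention, going through the digits layer by layer. Guo et al. (2026) encode distances from a delimiter modulo small primes, using one head per prime and rotations of the *values*. Our single mixed head uses the same Chinese remainder idea, but carries all the primes in one bit per token and rotates only queries and keys. Our pure construction is a form of pointer jumping (Wyllie, 1979), which Sanford et al. (2024) used for multi-hop induction. Our look-up head uses random Fourier features (Rahimi and Recht, 2007).

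**Copying under repetition.** Matching local contexts suffices to copy strings without long repeats (Jelassi et al., 2024). Repetition obstructs length generalization (Huang et al., 2024), and it collapses the representations of a fixed model whose positional encoding decays (Barbero et al., 2024b). Wen et al. (2026) prove that one layer with relative encodings cannot copy, while two RoPE layers with polynomially large weights can. Guo et al. (2026) prove a multi-layer lower bound for eventually constant additive biases. It rests on floating-point saturation and does not cover RoPE.

**Lower-bound methods.** Lipschitz estimates have been used against soft attention since Hahn (2020), and counting oscillations is a classical route to depth separations (Telgarsky, 2016). Theorem 2 is in this tradition, with oscillation measured along the sequence.

Compared with these works, our lower bounds (*i*) hold for deep models in exact arithmetic, (*ii*) allow the parameters to depend on $n$, (*iii*) allow global positional heads with arbitrary query-dependent patterns, and (*iv*) are matched by constructions.

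## 2 Preliminaries

Fix a context length $n$ and an integer $S$ with $\max\{16,\log_2 n\}\le S\le n$, and put
$$D=\log_2\log_S n .$$
We write $\|\cdot\|$ for the maximum norm. Constants in $O(\cdot)$ are absolute. An *input* is a sequence $(\sigma_0,\dots,\sigma_N)$ with $N<n$, in which BOS occurs at position $0$ and nowhere else.

**Definition 1 (Attention layer).** A *head* is given by a logit function $L(x,z,t)$ and a value function $\mathrm{Val}(z)$. On states $x_0,\dots,x_N$ it returns
$$a_i=\sum_{j\le i}w^i_j\,\mathrm{Val}(x_j),\qquad (w^i_j)_{j\le i}=\mathrm{softmax}\big(L(x_i,x_j,i-j)\big)_{j\le i}.$$
In a *local* head, the sum and the softmax are restricted to $i-j<\nu$, for a fixed window $1\le\nu\le S$. A *layer* consists of heads $1,\dots,h$ and an activation function $F$. It outputs $y_i=F(a_i^1,\dots,a_i^h,x_i)$.

**Transformer architecture.** A transformer of depth $\ell\ge1$ applies a token embedding followed by $\ell$ layers. The final state of the last token is a vector of *scores*, whose softmax is the output distribution. The model *solves* a task if it gives the correct answer probability at least $3/4$ on every instance. Two models are *equivalent* if their scores agree on all inputs.

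**Definition 2 (Scale).** A transformer has *scale* $S$ if all its states have norm at most $S$ and every layer satisfies the conditions below. Here $X$ is the set of states that enter the layer on some input.

- There are at most $S$ heads.
- For $0\le t<n$, each $L(\cdot,\cdot,t)$ is bounded in absolute value by $S$ on $X\times X$, and is $S$-Lipschitz there in each argument.
- Each $\mathrm{Val}$ is bounded by $S$ and is $S$-Lipschitz on $X$.
- $F$ is $S$-Lipschitz on the arguments that occur.

Neither the dimension nor the regularity of $L$ in $t$ is restricted.

**RoPE logits.** A *RoPE transformer* has only non-local heads, with linear values and logits
$$L(x,z,t)=\langle Kz,R_\Theta^{\,t}Qx\rangle .$$
Here $R_\Theta$ rotates each coordinate plane by its own angle. Each head may choose its angles, and taking them all to be zero gives NoPE. The model has *size* $S$ if it has scale $S$ and its dimensions and query, key and value entries are bounded by $S$.

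An ordinary RoPE model whose dimensions, head counts, weights and states are bounded by $S$ has scale $S^{O(1)}$. This includes models with normalization whose stabilizing constant is at least $1/S$. Our upper bounds control size, while our lower bounds assume only a bound on scale.

## 3 Pure versus mixed attention

Complete proofs of all results are given in the appendices.

### 3.1 Definitions

**Definition 3 (Purity).** Let $\delta\ge0$. On a given input, a non-local head acts *$\delta$-positionally* at query $i$ if
$$|L(x_i,x_j,t)-L(x_i,x_{j'},t)|\le\delta\qquad\text{for all } j,j'<i\text{ and }1\le t\le i.$$
It acts *$\delta$-symbolically* at query $i$ if
$$|L(x_i,x_j,t)-L(x_i,x_j,t')|\le\delta\qquad\text{for all } j<i\text{ and }1\le t,t'\le i.$$
The head is *$\delta$-pure* if one of these holds at every query of every input. A transformer is $\delta$-pure if all its non-local heads are. When $\delta=0$ we drop the prefix. A non-local head that is not pure is *mixed*.

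For $\delta=0$, these are the two behaviors of Urrutia et al. (2025), written for relative logits. A pure head may change its type from one query to the next, and its logit on the current token is unconstrained.

Local heads never appear in our constructions. We admit them so that the lower bounds also cover hybrids of sliding-window RoPE and global NoPE.

### 3.2 The decomposition theorem

**Theorem 1 (Decomposition).** *Let $M$ be a RoPE transformer of depth $\ell$ and size $S$.*

*(a) $M$ is equivalent to a pure RoPE transformer of size $S^{O(1)}$ and depth $\ell+\lceil D\rceil+2$.*

*(b) $M$ is equivalent to a RoPE transformer of size $S^{O(1)}$ and depth $\ell+2$ with one mixed head. This head forms the first layer and depends only on $n$. The second layer is positional, and all later layers are symbolic.*

In (a), each token first obtains an underestimate $T(i)$ of its position, with relative error at most $1/S$. It then looks back $T(i)$ places. The token found there sits at position $i-T(i)$, so its own estimate is an estimate of the error. Adding the two estimates squares the relative error.

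In (b), the mixed head marks the positions that are divisible by one of a few small primes. A short window of marks then determines the position.

The equivalence is exact because activations may be arbitrary Lipschitz maps. Apart from the activations of $M$ and plane rotations, the constructions use only ReLU networks. Remark 1 gives an approximate all-ReLU version.

### 3.3 The squaring principle

The *variation* of a sequence of states $x_0,\dots,x_N$ is $\sum_{i=1}^N\|x_i-x_{i-1}\|$.

**Theorem 2 (The squaring principle).** *Consider a layer of a pure transformer of scale $S$, on any input. Let $V$ and $V'$ be the variations of its incoming and outgoing states. Then*
$$1+V'\le S^7(1+V)^2 .$$
*If its non-local heads act symbolically at every query, then $1+V'\le S^7(1+V)$.*

Informally, queries of variation $V$ can select only about $1+SV$ essentially different positional patterns. Each pattern acts like a convolution, and so reproduces the incoming variation only a limited number of times. Mixed heads obey no such bound: the head in Theorem 3(a) turns variation $1$ into variation $\Omega(n)$.

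## 4 Canonical tasks for mixed attention

**Locate Task.** The Index task of Urrutia et al. (2025) goes from a position to a symbol. We go in the opposite direction, and ask for only one bit of the answer. The instances are $\mathrm{BOS}\,\mathtt a^i$ for $0\le i<n$. The goal is to output the parity of the distance $i$ to BOS.

**Theorem 3.** *(a) One RoPE head of dimension two, with angle $\pi$, weights $O(\log n)$ and an affine activation, solves the Locate task. This model has size $S$.*

*(b) For a pure transformer of scale $S$ and depth $\ell$, the probability of the correct answer, averaged over the $n$ instances, is at most*
$$\frac12+\frac{S^{\,9\cdot2^\ell-7}}{n}.$$
*If the model solves the task, then $\ell>D-4$. Moreover, at least $D-\log_2(10\ell)$ of its layers then contain a non-local head that is not always symbolic.*

Replacing $S$ by $S^c$ lowers $D$ by only $\log_2c$. Theorems 1 and 3 therefore show that the worst-case cost of decoupling, with polynomial overhead in size, is
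$$\log_2\log_S n\pm O(1)\ \text{ layers.}$$

**What pure models see.** Variation alone does not explain the difficulty of copying, where the answer changes only once along a run. For this we need a finer description. Consider inputs of the form $\mathrm{BOS}\,\tau_1^{m_1}\cdots\tau_r^{m_r}$ with all exponents positive. Their *landmarks* are position $0$, the first positions of the $r$ runs, and the last position.

**Theorem 4 (The threshold principle).** *Let $M$ be a $\delta$-pure transformer of scale $S$ and depth $\ell$, with $\delta\le S^{-6\ell}$. Fix $r\ge1$ and symbols $\tau_1,\dots,\tau_r$. There is a set of integers $C=-C$ with*
$$|C|\le S^{(11r)^{2\ell}}$$
*that has the following property. Suppose that, on two inputs of the above form, every difference of two landmarks compares in the same way ($<$, $=$ or $>$) with every element of $C$. Then the two score vectors differ by at most $1/S$.*

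For fixed $r$ and $\ell$ and polylogarithmic $S$, there are only polylogarithmically many thresholds. Such a model can compare a distance with a stored constant, but it cannot in general test whether two distances are equal.

**Copy Task.** The instances are $(\mathrm{BOS},\tau_1,\dots,\tau_m,\#,\tau_1,\dots,\tau_{m'})$, where $\tau_j\in\{\mathtt a,\mathtt b\}$, $m\ge1$, $0\le m'\le m$ and $2m+2\le n$. The answer is $\tau_{m'+1}$ if $m'<m$, and $\#$ if $m'=m$. A model *copies* a word if it gives the correct answer probability at least $3/4$ for every $m'$.

**Theorem 5.** *(a) The Copy task is solved by a RoPE transformer of size $S^{O(1)}$ with four layers and one mixed head. It is also solved by a pure RoPE transformer of size $S^{O(1)}$ with $\lceil D\rceil+4$ layers.*

*(b) A pure transformer of scale $S$ and depth $\ell$ copies $\mathtt a^m$ for at most $6S^{33^{2\ell}}+1$ values of $m$. If it solves the Copy task, then $\ell\ge D/11$.*

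In particular, at constant depth and scale $n^{o(1)}$, a pure model copies $\mathtt a^m$ for only $n^{o(1)}$ of the roughly $n/2$ possible lengths.

## 5 On the relation between purity and depth

Trained heads are only approximately pure, so we now ask how the cost depends on the tolerance. For $0<\delta\le1$, put
$$D_\delta=\min\{D,\ \log_S(1/\delta)\}.$$

**Theorem 6.** *(a) Every RoPE transformer of depth $\ell$ and size $S$ is equivalent to a $\delta$-pure RoPE transformer of size $S^{O(1)}$ and depth at most $\ell+D_\delta+4$.*

*(b) A $\delta$-pure transformer of scale $S$ that solves the Locate task or the Copy task has depth at least $D_\delta/11$.*

Thus, when $D$ is unbounded, a constant number of extra layers suffices exactly when the tolerance is at least $S^{-O(1)}$.

This matters when reading the positional-symbolic profile of a model. A model whose heads are all within $1/S$ of pure can have the full power of RoPE. Moreover, the mixed head of Theorem 1(b) gives logit zero to every key other than BOS. A permutation test that leaves BOS in place would find this head both positional and symbolic, although it is the only head that is neither.

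## 6 Conclusions and future directions

Positional and symbolic heads do generate all RoPE transformers, with polynomial overhead in size. The worst-case price is $\log_2\log_S n\pm O(1)$ layers. The operation that they lack is measuring the exact distance to a token recognized by its content, and one head of this third kind reduces the price to two layers.

These results concern expressivity and are asymptotic, since $D$ is small at current model sizes. The lower bounds do not cover discontinuous activations or absolute position embeddings, and the constructions choose their own angles.

Three questions remain open. Does the lower bound persist on random text, where local contexts give tokens distinct names? What is the leading constant in the pure depth of copying? Does training ever find the error-squaring algorithm?

## Appendix A. Proofs of Section 3

### A.1 Look-ups and position codes

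In all constructions, the state carries a constant $1$, a flag for BOS, and the original token embedding.

A *small network* is a ReLU network of constant depth, with width and weights $S^{O(1)}$. Small networks can round exactly any number within $1/4$ of a bit. They also compute NOT and unbounded fan-in AND and OR. Hence they add $O(\log n)$-bit integers by carry look-ahead.

A state *encodes* an integer $c$ if $c=\sum_{u=1}^{m}c_u\beta_u$, where the $\beta_u$ are $m\le S^{O(1)}$ Boolean coordinates and the $c_u$ are fixed integers of any magnitude. For a fixed angle $\theta$,
$$\theta c\equiv\sum_u(\theta c_u\bmod 2\pi)\,\beta_u \pmod{2\pi},$$
and the right side lies in $[0,2\pi m]$. By piecewise linear interpolation on this interval, a small network computes $\cos\theta c$ and $\sin\theta c$ within $1/100$.

**Lemma 1 (Look-up).** *Suppose that the state at position $i$ encodes an offset $c\in[0,n)$. A RoPE head of size $S^{O(1)}$, positional on all inputs and followed by rounding, fetches any chosen Boolean coordinates from position $i-c$ if $c\le i$, and from position $i$ otherwise. Its query is prepared by a small network in the preceding activation, or is constant if $c$ is.*

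*Proof.* Choose $d=\lceil200\ln 4n\rceil$ independent uniform angles, and put $g(t)=\frac1d\sum_{s=1}^d\cos\theta_st$. For an integer $t\ne0$, Hoeffding's inequality gives $\Pr[|g(t)|>1/10]\le2e^{-d/200}$. By a union bound, we can fix angles with $|g(t)|\le1/10$ for all integers $0<|t|\le n$.

Let $B=3\ln4n$. In plane $s$, use the constant key $(1,0)$ and the query
$$\tfrac Bd\,(1+2\cos\theta_sc,\ -2\sin\theta_sc).$$
Constant keys make the head positional. Its logit at distance $t$ is $B(2g(t-c)+g(t))$, up to an interpolation error below $0.03B$.

If $c\ge1$, this expression is at least $1.9B$ at $t=c$, lies in $[0.8B,1.2B]$ at $t=0$, and is at most $0.3B$ elsewhere. If $c=0$, it is $3B$ at $t=0$ and at most $0.3B$ elsewhere. In every case, the intended position leads all other visible positions by at least $0.4B$. These have total weight at most $ne^{-0.4B}\le1/4$, so rounding is exact. ∎

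A *position code* is a Boolean vector $\beta(i)$ that depends only on $i$ and encodes $i$.

**Lemma 2.** *Suppose that some initial RoPE layers of size $S^{O(1)}$ write a position code. Then $\ell$ further NoPE layers of size $S^{O(1)}$ reproduce the scores of any RoPE transformer $M$ of depth $\ell$ and size $S$.*

*Proof.* Before each simulated layer, keep the state $x_i$ of $M$ and the code $\beta(i)$. Let the preceding activation also store $R_\Theta^iQx_i$ and $R_\Theta^iKx_i$ for each head of that layer. These vectors are functions of $(x_i,\beta(i))$.

The functions are $S^{O(1)}$-Lipschitz on the arguments that occur. For equal codes, they are linear in $x_i$ with norm $S^{O(1)}$. Distinct codes are at distance $1$, and the outputs are bounded by $S^{O(1)}$.

Since $\langle R^j_\Theta Kx_j,R^i_\Theta Qx_i\rangle=\langle Kx_j,R_\Theta^{i-j}Qx_i\rangle$, a NoPE head on the stored vectors has the original logits. We keep the values and activations of $M$, and output only the scores in the last layer. ∎

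**Remark 1.** Suppose that the activations of $M$ are small networks, and let $0<\varepsilon<1$. The rotations above need only sines and cosines of linear functions of $\beta(i)$, together with products. Products reduce to squares, so all these operations have piecewise linear interpolants. Each layer is $S^{O(1)}$-Lipschitz on states of norm $S^{O(1)}$. Interpolation error $\varepsilon S^{-O(\ell)}$ therefore gives an all-ReLU model of size $(S^\ell/\varepsilon)^{O(1)}$ whose scores are within $\varepsilon$. Its simulated heads are still NoPE, hence exactly pure.

### A.2 Proof of Theorem 1

By Lemma 2, it suffices to write a position code with the stated number of extra layers.

**Part (a).** Let $b=\lceil\log_2S\rceil+1$. Let $A$ be the set of integers in $[1,n)$ of the form $u2^v$, with integers $1\le u<2^b$ and $v\ge0$. Then $|A|\le4S(S+1)$. Let $T_0(i)$ be the largest element of $A\cup\{0\}$ that is at most $i$. Keeping the $b$ leading binary digits of $i$ shows that
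$$0\le i-T_0(i)\le i/S .$$

The first layer looks up the BOS flag at each offset $c\in A$. For $i\ge1$, Lemma 1 returns $\mathbf 1[i=c]$. At $i=0$, we use the token's own flag to reset the result to zero.

The second layer has one NoPE head for each $c\in A$, with logit $\ln(4n)\,\mathbf 1[j=c]$ and value $\mathbf 1[j=c]$. Its output is $0$ if $i<c$, and at least $4/5$ otherwise. Rounding gives $\mathbf 1[i\ge c]$. By telescoping over $A$, each binary digit of $T_0(i)$ is a combination of these indicators with coefficients in $\{-1,0,1\}$.

Now suppose that every position holds $T_s(i)\in[0,i]$ in binary. One look-up at offset $T_s(i)$, followed by an addition, gives
$$T_{s+1}(i)=T_s(i)+T_s\big(i-T_s(i)\big).$$
The error $e_s(i)=i-T_s(i)$ satisfies $e_{s+1}=e_s\circ e_s$. By induction, $0\le e_s(i)\le iS^{-2^s}$. For $s=\lceil D\rceil$ we have $S^{2^s}\ge n>i$, so the integer $e_s(i)$ is zero. After $\lceil D\rceil+2$ pure layers, every token holds its position in binary.

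**Part (b).** Let $k=\lceil\log_22n\rceil$, and let $\mathcal P$ consist of the $k$ smallest primes greater than $k$. They are among the first $2k$ primes, so each is $O(k^2)$. Define
$$f(t)=\frac1k\sum_{p\in\mathcal P}\mathbf 1[p\mid t]=\frac1k\sum_{p\in\mathcal P}\frac1p\sum_{s=0}^{p-1}\cos\frac{2\pi st}{p},\qquad z_t=\mathbf 1[f(t)>0].$$
Thus $f(t)$ is either $0$ or lies in $[1/k,1]$.

*The mixed head.* Its key is $(\text{BOS flag},0)$ in every plane, its query is constant, and its value is the BOS flag. Using one plane per cosine, we give BOS the logit $\ln(4n)(2kf(t)-1)$ and every other key the logit $0$. The output at position $i$ is at least $4/5$ if $z_i=1$, and at most $1/5$ if $z_i=0$. Rounding gives $z_i$.

*Residues.* Let $W=k\max\mathcal P$. The second layer looks up $z$ and the BOS flag at all offsets below $\min\{W,n\}$. If $i<W$, the flags identify $i$, and hence its residues. If $i\ge W$, we claim that for $p\in\mathcal P$ and $0\le\rho<p$,
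$$i\equiv\rho\pmod p\iff z_{i-\rho-sp}=1\ \text{ for all }0\le s<k .$$
The forward implication is clear. Conversely, suppose that $p\nmid i-\rho$. Then $p$ divides none of the $k$ numbers $i-\rho-sp$. Each other prime in $\mathcal P$ exceeds $k$, so it divides at most one of them. At most $k-1$ of them are therefore marked, which proves the claim. A small network thus computes all the bits $\beta_{p,\rho}=\mathbf 1[i\equiv\rho\bmod p]$.

*The code.* Let $\Pi=\prod_{p\in\mathcal P}p\ge2n$. Let $c_{p,\rho}\in[0,p)$ be the integer with $c_{p,\rho}\Pi/p\equiv\rho\pmod p$. By the Chinese remainder theorem,
$$\sum_{p,\rho}\beta_{p,\rho}\,\frac{c_{p,\rho}}p=\kappa+\frac i\Pi$$
for an integer $0\le\kappa<k$. Since $i/\Pi<1/2$, ramps of slope $2$ compute the bits $\mathbf 1[\kappa\ge u]$ for $1\le u<k$. Multiplying the identity by $\Pi$ shows that these bits and the $\beta_{p,\rho}$ together encode $i$. ∎

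### A.3 Proof of Theorem 2

A *row* is a finite list of logits together with values of norm at most $S$. Its *output* is the softmax average of the values.

**Lemma 3.** *(i) Suppose that two rows have the same index set and that their logits differ by at most $\eta$. Then their outputs differ by at most $2S\eta+\sum_uw_u\|v_u-v'_u\|$, where $w$ denotes the weights of the first row and $v,v'$ the values.*

*(ii) Deleting entries of total weight $\omega<1$ changes the output by at most $2S\omega$.*

*Proof.* Move the logits linearly in a direction $d$ with $\|d\|\le\eta$. The derivative of the weight vector has $\ell_1$-norm $\sum_uw_u|d_u-\sum_{u'}w_{u'}d_{u'}|\le2\eta$. Integration and the triangle inequality give (i). Deletion changes the weight vector by $2\omega$ in $\ell_1$-norm, which gives (ii). ∎

Fix a head with incoming states $x_0,\dots,x_N$, and put $\Delta_i=\|x_i-x_{i-1}\|$.

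**A common bound on the weights.** Take at most $n$ numbers $\kappa_1,\kappa_2,\ldots\in[e^{-S},e^S]$, with partial sums $Z_t$. For $t\ge2$ we have $\kappa_t/Z_t\le\ln(Z_t/Z_{t-1})$. Therefore
$$\sum_t\kappa_t/Z_t\le1+\ln n+2S\le4S.\tag{1}$$
For a state $q$, define
$$\rho_q(t)=\frac{e^{L(q,x_0,t)}}{\sum_{s=1}^te^{L(q,x_0,s)}}\quad(1\le t\le N),\qquad \rho'_q(j)=\frac{e^{L(q,x_j,1)}}{\sum_{s=0}^je^{L(q,x_s,1)}}\quad(0\le j<N).$$
Let $R(t)=\max_i\rho_{x_i}(t)$ and $R'(j)=\max_i\rho'_{x_i}(j)$.

Scan the states from left to right, and open a new block whenever a state is more than $1/S$ away from the first state of the current block. This creates at most $1+SV$ blocks. Replacing a query by the first state of its block changes each logit by at most $1$. It therefore changes $\rho$ and $\rho'$ by a factor of at most $e^2$. Applying (1) once per block gives
$$\sum_tR(t),\ \ \sum_jR'(j)\ \le\ 4e^2S(1+SV)\ \le\ 30S^2(1+V).\tag{2}$$

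We now compare rows $i$ and $i-1$, using purity only at query $i\ge1$.

**A positional query.** In row $i$, the logit at distance $t\ge1$ is $L(x_i,x_0,t)$. Delete the entry at distance $i$, whose weight is at most $R(i)$. Each remaining distance $t\ge1$ still has weight at most $R(t)$.

Match the remaining entries with those of row $i-1$ by distance. For $1\le t<i$, purity gives $L(x_i,x_{i-t},t)=L(x_i,x_{i-1-t},t)$, which is within $S\Delta_i$ of the matching logit. At $t=0$, the two logits differ by at most $2S\Delta_i$. The values at distance $t$ differ by at most $S\Delta_{i-t}$. Lemma 3 yields
$$\|a_i-a_{i-1}\|\le2SR(i)+5S^2\Delta_i+S\sum_{t=1}^{i-1}R(t)\Delta_{i-t}.\tag{3}$$

**A symbolic query.** In row $i$, the logit of token $j<i$ is $L(x_i,x_j,1)$. Delete token $i-1$, whose weight is at most $R'(i-1)$. Match each token $j\le i-2$ with itself in row $i-1$, and match token $i$ with token $i-1$.

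For $j\le i-2$, purity gives $L(x_i,x_j,i-j)=L(x_i,x_j,i-1-j)$. Hence all matched logits differ by at most $2S\Delta_i$. Only the last pair of values differs, by at most $S\Delta_i$. Therefore
$$\|a_i-a_{i-1}\|\le2SR'(i-1)+5S^2\Delta_i.\tag{4}$$

**Summation.** Sum (3) or (4), as appropriate, over $i$. By (2), the output of a pure head has variation at most
$$5S^2V+120S^3(1+V)+30S^3(1+V)V\le121S^3(1+V)^2.$$
If the head is always symbolic, the third term is absent and the bound becomes $121S^3(1+V)$.

For a local head and $i\ge\nu$, matching by distance gives $\|a_i-a_{i-1}\|\le5S^2\sum_{t<\nu}\Delta_{i-t}$. Each earlier step contributes at most $2S$. The variation is thus at most $2S^2+5S^3V\le121S^3(1+V)$.

There are at most $S$ heads, and $F$ is $S$-Lipschitz. Since $S\ge16$,
$$1+V'\le1+SV+121S^5(1+V)^2\le S^7(1+V)^2 .$$
When all non-local heads are symbolic, the same computation holds without the square. ∎

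## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 3

**Part (a).** Use the angle $\pi$, the query $(\ln4n,0)$, the key $(\text{BOS flag},0)$, and the BOS flag as value. At position $i$, BOS has logit $(-1)^i\ln4n$ and every other key has logit $0$. Hence $a_i\ge4/5$ for even $i$, and $a_i\le1/5$ for odd $i$. The scores $(4a_i-2,\,0)$ for (even, odd) have the correct sign and a margin of at least $1.2>\ln3$. The size is at most $S$ because $\ln4n\le S$.

**Part (b).** Run the model on $\mathrm{BOS}\,\mathtt a^{n-1}$. By causality, its final state at position $i$ is its score vector on the $i$-th instance. Let $V_k$ be the variation after $k$ layers, and put $y_k=\log_S(1+V_k)$.

We have $V_0\le2S$, so $y_0\le2$. Theorem 2 gives $y_{k+1}\le2y_k+7$. It gives $y_{k+1}\le y_k+7$ for layers whose non-local heads are always symbolic. If $P$ layers are not of this kind, induction yields
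$$y_\ell\le9\cdot2^\ell-7\qquad\text{and}\qquad y_\ell\le2^P(2+7\ell).$$

Let $p_i$ be the probability of "even" on instance $i$. By the softmax estimate in the proof of Lemma 3, $\sum_i|p_i-p_{i-1}|\le V_\ell$. The success probabilities on instances $2s$ and $2s+1$ sum to at most $1+p_{2s}-p_{2s+1}$. At most one instance is unpaired. The average success probability is therefore at most $1/2+(1+V_\ell)/n$, which gives the stated bound.

If the task is solved, then $n\le4(1+V_\ell)$. Hence
$$2^D=\log_Sn\le y_\ell+1\le\min\{9\cdot2^\ell,\ 10\ell\,2^P\}.$$
Taking logarithms finishes the proof. ∎

### B.2 Proof of Theorem 4

A *configuration* is a tuple $u=(u_0,\dots,u_{r+1})$ of integers in $[0,n)$, with $u_0=0$ and $1=u_1<\dots<u_r$. The last coordinate is unrestricted. The configuration describes the input that ends at position $u_{r+1}$ and in which run $b$ starts at $u_b$, if that position is reached.

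At a given layer, let $x(u)$ be the state of the last token. Let $u[j]$ be $u$ with its last coordinate replaced by $j$. By causality, the state at position $j$ is $x(u[j])$.

For a finite set of integers $C=-C$ containing $0$, write $u\equiv_Cu'$ if
$$\operatorname{sign}(u_b-u_{b'}-c)=\operatorname{sign}(u'_b-u'_{b'}-c)\qquad\text{for all }b,b'\text{ and all }c\in C.$$
This relation has at most $(2|C|+1)^{(r+2)^2}$ classes. We say that the states are *$(C,\varepsilon)$-determined* if $u\equiv_Cu'$ implies $\|x(u)-x(u')\|\le\varepsilon$. The token embeddings are $(\{0\},0)$-determined.

**Lemma 4.** *Let $0<\xi<1$. Suppose that the states entering a layer of a $\delta$-pure transformer of scale $S$ are $(C,\varepsilon)$-determined. Then the outgoing states are $(C',\varepsilon')$-determined, with*
$$|C'|\le(S|C|/\xi)^{14r^2},\qquad\varepsilon'=13S^3(\varepsilon+\delta+\xi).$$

*Proof.* Throughout, "class" refers to $\equiv_C$. The state $x_0$ of BOS is the same on all inputs.

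**Step 1: the new thresholds.** Put $\eta=\xi/((r+1)|C|)$. Choose a representative state $q$ for each class. For each non-local head and each representative, let
$$Z(t)=\sum_{s=1}^te^{L(q,x_0,s)}\qquad(1\le t<n).$$
Call $t$ a *jump* if $t=1$ or $\lfloor\ln Z(t)/\eta\rfloor>\lfloor\ln Z(t-1)/\eta\rfloor$. The increasing function $\ln Z$ ranges over an interval of length at most $3S$, so it has at most $2+3S/\eta$ jumps. Let $G$ consist of $0,1,\dots,S$ and the jumps for all heads and representatives.

Let $E$ consist of $0$ and the numbers $\lceil(1+\xi)^v\rceil\le n$, for integers $v\ge0$. Then $|E|\le2+2S/\xi$, and $E$ has the following property.

> $(*)$ If integers $0\le g<g'\le n$ compare in the same way with every element of $E$, then $g>0$ and $g'\le(1+\xi)g$.

Indeed, $g>0$ because $0\in E$. Take the least $v$ with $(1+\xi)^v>g$. Its ceiling either exceeds $n$ or belongs to $E$, and in both cases it exceeds $g'$. Thus $g'<(1+\xi)^v\le(1+\xi)g$.

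Using sumset notation, let $C'$ consist of the elements of
$$(C+G)\ \cup\ (C+C+E+\{0,1\})$$
and their negatives. Note that $C\subseteq C'$.

To bound its size, put $Y=S|C|/\xi\ge16$. There are at most $Y$ heads and at most $Y^{9r^2}$ classes, and each pair contributes at most $2+3(r+1)Y\le Y^{r+1}$ jumps. Hence $|G|\le2Y^{12r^2}$. Since $|E|\le3Y$,
$$|C'|\le4|C|Y^{12r^2}+12|C|^2Y\le Y^{14r^2}.$$

Now fix $u\equiv_{C'}u'$, with last coordinates $i\ge i'$. If $i'=0$, then $i=0$ and the two inputs coincide. So assume that $i'\ge1$. Write $x_j=x(u[j])$ and $x'_j=x(u'[j])$. Then $\|x_i-x'_{i'}\|\le\varepsilon$.

We show that the outputs $a,a'$ of each head at the two last positions satisfy
$$\|a-a'\|\le13S^2(\varepsilon+\delta+\xi).\tag{5}$$
The lemma then follows, because $F$ is $S$-Lipschitz. Purity will be used only on the longer input $u$.

**Step 2: both inputs have nearly the same keys.** For a class $\gamma$, let $N_\gamma$ count the positions $0\le j<i$ with $u[j]\in\gamma$. Define $N'_\gamma$ likewise. We claim that these two counts are either both zero or within a factor $1+\xi$ of each other.

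The class of $u[j]$ is determined by two things. The first is the comparisons among $u_0,\dots,u_r$, which are the same for $u'$. The second is the place of $j$ relative to the *cut points* $u_b+c$, for $b\le r$ and $c\in C$. These points include $0$, and we add $i$ as one more cut point.

Since $C+C\subseteq C'$, the cut points of $u$ and of $u'$ are ordered in the same way, including ties. So $[0,i)$ and $[0,i')$ split into corresponding pieces, each of which is a cut point or the gap between two consecutive cut points. Corresponding pieces lie in the same class.

A gap contains $u_b-u_{b'}+c-c'-1$ integers, for suitable $b,b',c,c'$. Since $C+C+E+\{1\}\subseteq C'$, the sizes of corresponding gaps compare in the same way with every element of $E$. Property $(*)$ proves the claim. In particular,
$$\text{every }x'_{j'}\text{ with }j'<i'\text{ is within }\varepsilon\text{ of some }x_j\text{ with }j<i.\tag{6}$$

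**Step 3: the head is $\delta$-symbolic at the last query of $u$.** For each class with $N_\gamma>0$, choose $z_\gamma=x_j$ with $j<i$ and $u[j]\in\gamma$. In both rows, give every earlier token of class $\gamma$ the logit $L(x_i,z_\gamma,1)$ and the value $\mathrm{Val}(z_\gamma)$. Give the last token of $u'$ the logit and value of the last token of $u$.

All distances in both rows are at most $i$, so the purity assumption applies to them. Each logit thus moves by at most $2S\varepsilon+\delta$, and each value by at most $S\varepsilon$. By Lemma 3, each output moves by at most $5S^2\varepsilon+2S\delta$.

Now merge the earlier tokens of each class into one entry. This adds $\ln N_\gamma$ to its logit in one row and $\ln N'_\gamma$ in the other. By Step 2, these numbers differ by at most $\xi$. Hence
$$\|a-a'\|\le10S^2\varepsilon+4S\delta+2S\xi,$$
which implies (5).

**Step 4: the head is $\delta$-positional at the last query of $u$.** Let $q$ represent the common class of $u$ and $u'$, and let $Z$ be the corresponding function from Step 1. In both rows, replace the logit at each distance $t\ge1$ by $L(q,x_0,t)$, and the logit at distance $0$ by $L(q,q,0)$.

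Each logit moves by at most $3S\varepsilon+\delta$. For the row of $u'$, we see this by passing first to $L(x_i,x_j,t)$ using (6), then to $L(x_i,x_0,t)$ using purity, and finally to $L(q,x_0,t)$. Each output therefore moves by at most $6S^2\varepsilon+2S\delta$.

Call $t\in[1,i]$ *bad* if, for some $b\le r$ and $c\in C$,
$$\operatorname{sign}(i-u_b-c-t)\ne\operatorname{sign}(i'-u'_b-c-t).$$
Taking $b=0$ and $c=0$ shows that every $t\in(i',i]$ is bad. If $t$ is not bad, then $u[i-t]\equiv_Cu'[i'-t]$, so the two values at distance $t$ differ by at most $S\varepsilon$. The same holds at $t=0$.

We next bound the weight of the bad distances in the modified row of $u$. Fix $(b,c)$, and let $\alpha\le\beta$ be the two numbers $i-u_b-c$ and $i'-u'_b-c$. If $\alpha=\beta$, this pair makes no distance bad. Otherwise, the distances that it makes bad lie in $[\alpha,\beta]$. This interval contains no element of $G$, because $C+G\subseteq C'$.

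Suppose that the interval meets $[1,i]$. Since $1\in G$, we have $2\le\alpha\le i$. Put $\beta^*=\min\{\beta,i\}$. There is no jump in $[\alpha,\beta^*]$, so $Z(\beta^*)\le e^\eta Z(\alpha-1)$. The weight of $[\alpha,\beta^*]$ is thus at most
$$\frac{Z(\beta^*)-Z(\alpha-1)}{Z(\beta^*)}\le1-e^{-\eta}\le\eta .$$
Summing over $(b,c)$, the bad distances have total weight at most $\xi$. The same bound holds in the modified row of $u'$, whose logits are obtained by removing some bad distances.

Delete the bad distances from both rows. The remaining logits coincide, and the remaining values differ by at most $S\varepsilon$. By Lemma 3,
$$\|a-a'\|\le12S^2\varepsilon+4S\delta+4S\xi+S\varepsilon,$$
which implies (5).

**Step 5: the head is local.** Since $\{0,\dots,S\}\subseteq G$, no distance $t<\nu$ is bad. The two windows therefore contain the same distances, and corresponding states differ by at most $\varepsilon$. Lemma 3 gives $\|a-a'\|\le5S^2\varepsilon$. This proves (5) in all cases. ∎

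To prove Theorem 4, apply Lemma 4 to each layer with $\xi=S^{-6\ell}\ge\delta$, starting from $(C_0,\varepsilon_0)=(\{0\},0)$. The errors satisfy
$$\varepsilon_{k+1}+\xi\le27S^3(\varepsilon_k+\xi)\le S^5(\varepsilon_k+\xi),$$
so $\varepsilon_\ell\le S^{5\ell}\xi\le1/S$.

The numbers $y_k=\log_S|C_k|$ satisfy $y_{k+1}\le14r^2(y_k+7\ell)$. Hence $y_{k+1}+7\ell\le15r^2(y_k+7\ell)$, and
$$y_\ell\le7\ell\,(15r^2)^\ell\le(105r^2)^\ell\le(11r)^{2\ell}.$$
The coordinates of a configuration are the landmarks of its input, so $C=C_\ell$ has the required property. ∎

### B.3 Proof of Theorem 5

**Part (a).** Write a position code by either construction of Section A.2. This takes two layers with one mixed head, or $\lceil D\rceil+2$ pure layers.

Next, use a NoPE head with logit $\ln4n$ on $\#$ and $0$ elsewhere. After rounding, it gives the code $\beta(m+1)$ to every position from $\#$ onward. The last position, $m+1+m'$, now encodes $m$.

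One look-up at offset $m$ fetches the one-hot vector of the token at position $m'+1$, which is the correct answer. Multiplying this vector by a constant gives the required probability.

**Part (b).** We prove the statement for every $\delta$-pure model with $\delta\le S^{-6\ell}$. Apply Theorem 4 to the run symbols $(\mathtt a,\#,\mathtt a)$. This gives a set $C$ with $|C|\le S^{33^{2\ell}}$.

For $m\ge2$, consider the inputs $\mathrm{BOS}\,\mathtt a^m\#\mathtt a^m$ and $\mathrm{BOS}\,\mathtt a^m\#\mathtt a^{m-1}$. Their landmarks are
$$(0,1,m+1,m+2,2m+1)\qquad\text{and}\qquad(0,1,m+1,m+2,2m).$$
All comparisons agree unless $C$ contains one of $m-2$, $m-1$, $m$, $2m-1$, $2m$, $2m+1$. This happens for at most $6|C|$ values of $m$.

For every other $m\ge2$, the two score vectors differ by at most $1/S$. But copying requires the score of $\#$ minus the score of $\mathtt a$ to be at least $\ln3$ on the first input and at most $-\ln3$ on the second. This is impossible, since $2/S<2\ln3$. So at most $6|C|+1$ lengths are copied.

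If the task is solved, then $\lfloor n/2\rfloor-1\le6|C|+1$, and so $n\le S^2|C|$. Therefore $2^D\le2+33^{2\ell}\le2^{11\ell}$. ∎

## Appendix C. Proof of Theorem 6

**Part (a).** If $D\le\log_S(1/\delta)$, apply Theorem 1(a). Otherwise, $\ln(1/\delta)\le D\ln S\le S^2$. We use $k$, $f$ and $z$ from the proof of Theorem 1(b), and put $B=\ln(10kn/\delta)\le S^{O(1)}$.

The first layer flags position $1$ by a look-up. The second layer has one RoPE head whose value is the BOS flag. Its logit is $B+\delta f(t)$ on BOS, $B$ on the flagged token, and $0$ elsewhere. Since $0\le f\le1$, this head is $\delta$-symbolic. For $i\ge1$, its output is
$$a_i=\frac{e^{\delta f(i)}}{e^{\delta f(i)}+1+(i-1)e^{-B}} .$$

If $z_i=0$, then $a_i\le1/2$. If $z_i=1$, we use the inequality $e^x/(1+e^x)\ge1/2+x/5$ on $[0,1]$ to obtain
$$a_i\ge\frac12+\frac{\delta}{5k}-ne^{-B}=\frac12+\frac\delta{10k}.$$
The same lower bound holds at $i=0$, where $a_0=z_0=1$.

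Thus $y=\min\{1,\,10k\,\mathrm{ReLU}(a_i-1/2)\}$ is $0$ when $z_i=0$, and at least $\delta$ when $z_i=1$. Apply the map $y\mapsto\min\{1,Sy\}$ in each of the next $\lceil\log_S(1/\delta)\rceil$ layers. This produces $z_i$ exactly.

One more positional layer writes a position code, as in Theorem 1(b), and Lemma 2 completes the simulation. The number of extra layers is $\lceil\log_S(1/\delta)\rceil+3\le D_\delta+4$.

**Part (b).** Let $\ell$ be the depth. If $\delta>S^{-6\ell}$, then $\ell>\frac16\log_S(1/\delta)\ge D_\delta/11$. So assume that $\delta\le S^{-6\ell}$.

For the Copy task, Section B.3 gives $\ell\ge D/11$.

For the Locate task, take the set $C$ of Section B.2 with $r=1$. The instances $i-1$ and $i$ have different answers, so their configurations $(0,1,i-1)$ and $(0,1,i)$ must be inequivalent. Thus $C$ contains one of $i-2$, $i-1$, $i$ for every $1\le i<n$, and $n-1\le3|C|$. It follows that $2^D\le2+11^{2\ell}\le2^{11\ell}$, so again $\ell\ge D/11$. ∎
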